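# A SHARP SEMILOCAL CONVERGENCE THEOREM FOR THE GENERAL STEFFENSEN METHOD UNDER A LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Steffensen's method in a Banach space for operators with a Lipschitz derivative, when the distance between the two nodes is bounded by a multiple of the residual. We give a semilocal convergence criterion and error bounds in terms of a scalar recursion. When the center-Lipschitz and Lipschitz constants are taken equal, the criterion is necessary and sufficient for convergence on the whole class of such problems, and a quadratic operator on $\ell^1$ attains the error bounds at every step. In that case we also find, up to an absolute factor, the margin that must be kept from Kantorovich's constant $1/2$. It is exponentially small in the initial error bound for the divided difference, and it is needed even for the classical node $x+F(x)$.

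**MSC 2020.** 65J15, 65H10, 47J25, 49M15.

**Key words.** Steffensen's method, Banach space, divided difference, semilocal convergence, Kantorovich condition, optimal error bounds.

## 1. INTRODUCTION

Let $\mathcal D$ be a convex subset of a real Banach space $\mathcal X$, and let $F:\mathcal D\to\mathcal X$ be Fréchet differentiable. This paper deals with the iterative computation of a solution $x^\star$ of

$$F(x)=0. \tag{1}$$

Boundary value problems, integral equations and their discretizations all lead to (1), often with a derivative that is costly to evaluate. Steffensen's method (SM) replaces the derivative by a divided difference:

$$x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad A_n=A(x_n),\qquad A(x)=[x,g(x);F]. \tag{2}$$

Here $g:\mathcal D\to\mathcal X$, and the operators $[x,y;F]\in\mathcal L(\mathcal X)$ satisfy

$$[x,y;F](y-x)=F(y)-F(x),\qquad [x,x;F]=F'(x). \tag{3}$$

The choice $g(x)=x$ gives Newton's method (NM). By the *classical* method we mean (SM) with $g(x)=x+F(x)$ and the *integral* divided difference $\int_0^1F'(x+t(y-x))\,dt$.

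We use the following hypotheses, referred to together as (H). The operators $F'(x_0)$ and $\Gamma\in\mathcal L(\mathcal X)$ are invertible, $\|(\Gamma F'(x_0))^{-1}\|\le1$, and for all $x,y\in\mathcal D$:

- (H1) $\|\Gamma F(x_0)\|\le\eta$;
- (H2) $\|\Gamma(F'(x)-F'(y))\|\le M\|x-y\|$;
- (H3) $\|\Gamma(F'(x)-F'(x_0))\|\le M_0\|x-x_0\|$;
- (H4) $\|\Gamma(A(x)-F'(x))\|\le M_1\|x-g(x)\|$ whenever $g(x)\in\mathcal D$;
- (H5) $\|x-g(x)\|\le\alpha\|\Gamma F(x)\|$.

The constants are nonnegative, with $\eta>0$ and $M_0\le M$. The main choice is $\Gamma=F'(x_0)^{-1}$. One can always take $M_0=M$, and for the integral divided difference one can take $M_1=M/2$. We write

$$K=\alpha M_1,\qquad h=M\eta,\qquad \varepsilon=K\eta.$$

For (NM) with $M_0=M$, Kantorovich's condition $h\le1/2$ is exact [10], and optimal error bounds are known [9], [14]. For (SM) and its variants, sufficient conditions can be found in [1]–[4], [7], [8], [12]. Our starting point is the theorem of Argyros and Hilout [4, Theorem 2.3], which assumes (H) with $\Gamma=F'(x_0)^{-1}$, continuity of $g$, and a further center condition on the divided differences. For $M_0=M$ its criterion forces $\varepsilon\le1-2h$.

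Later authors recovered the starting points of (NM) by changing the method. Ezquerro, Hernández, Romero and Velasco [7] add a predictor. Candela [5] rescales the equation by means of $F'(x_0)$ and obtains optimal estimates for the rescaled method, noting that such estimates were lacking for Steffensen's method itself. We know of no earlier result that determines when (H) guarantees the convergence of (SM).

We leave the method unchanged and prove the following.

(i) Under (H), (SM) converges if the constants are admissible in the sense of Definition 2.1 and $\mathcal D$ contains a specified ball (Theorem 2.4). For $M,K>0$, a sufficient condition for admissibility is

$$h<\frac12,\qquad \varepsilon\Big(3+2\log_2\frac1{1-2h}\Big)\le1. \tag{4}$$

The theorem of [4] needs a correction, and Theorem 2.4 contains the corrected form (Proposition 2.6 and Remark 3.4).

(ii) For $M_0=M$ and positive constants, admissibility is also necessary for convergence on the class of all problems satisfying (H). None of the error bounds can be lowered (Theorem 3.1).

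(iii) For $M_0=M$, the margin $1-2h$ that this class requires lies between $2^{-9}\omega(\varepsilon)$ and $2^8\omega(\varepsilon)$, where

$$\omega(\varepsilon)=(2\varepsilon)^{\ln2}\,2^{-1/(2\varepsilon)}. \tag{5}$$

The same is true for the classical method, with $M_1=M/2$ (Theorem 3.3).

For $M_0<M$ we prove sufficiency only. The extremal operator acts on $\ell^1$, so weaker conditions may suffice in particular spaces or for particular $g$.

The usual majorizing sequences bound $\|x_n-x_0\|$ by the sum of all previous steps, so every error of the divided difference is carried forever. We bound instead the distance from $x_n$ to the $n$th Newton iterate, which lets these errors decay. Comparing a perturbed Newton sequence with the exact one is a familiar device in rounding error analysis; see [11]. The extremal operator builds on the known description of Newton iterates by the Strahler numbers of trees [6], [13].

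Section 2 contains the convergence analysis, Section 3 its sharpness, and Section 4 a numerical example.

## 2. SEMILOCAL CONVERGENCE ANALYSIS OF (SM)

**DEFINITION 2.1.** Let $\eta>0$, $0\le M_0\le M$ and $K\ge0$. Start from $t_0=d_0=0$ and $f_0=\varphi_0=\eta$. On reaching the index $n$, put

$$\kappa_n=K\varphi_n,\qquad u_n=1-M_0t_n,\qquad a_n=u_n-M_0d_n-\kappa_n. \tag{6}$$

If $a_n\le0$, the recursion *stops at $n$*. Otherwise put

$$s_n=\frac{f_n}{u_n},\qquad t_{n+1}=t_n+s_n,\qquad f_{n+1}=\frac M2s_n^2, \tag{7}$$

$$d_{n+1}=\frac{Md_n(s_n+d_n/2)+\kappa_n(s_n+d_n)}{a_n}, \tag{8}$$

$$\sigma_n=s_n+d_n+d_{n+1},\qquad \varphi_{n+1}=\kappa_n\sigma_n+\frac M2\sigma_n^2. \tag{9}$$

The constants $(\eta,M_0,M,K)$ are *admissible* if the recursion never stops and $\sigma_n\to0$. The *reduced recursion* is obtained by taking $\kappa_n=Kf_n$ in (6).

We record three elementary properties.

*Monotonicity.* By induction, decreasing any of the four constants does not increase $t_n,f_n,s_n,d_n,\sigma_n,\varphi_n$ and does not decrease $a_n$. This holds for both recursions. Since $f_n\le\varphi_n$, passing from the full recursion to the reduced one has the same effect.

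*Scaling.* Multiplying $\eta$ by $c>0$ and dividing $M_0,M,K$ by $c$ multiplies these six sequences by $c$. It leaves $\kappa_n,u_n,a_n,h,\varepsilon$ unchanged.

*Limits.* For admissible constants, $s_n,d_n,\varphi_n\to0$, because $\kappa_n<1$. Moreover $t^\star=\lim t_n$ is finite. This follows from $M_0t_n<1$ if $M_0>0$, and from $s_{n+1}=Ms_n^2/2$ and $s_n\to0$ if $M_0=0$.

Two lemmas on the full recursion precede the main theorem.

**LEMMA 2.2.** *Suppose that $a_n>0$, and that $n=0$ or $s_n\le s_{n-1}$. Then $a_n\sigma_n\le\varphi_n$.*

*Proof.* From (6)–(9) we obtain

$$a_j\sigma_j=f_j+u_jd_j+Md_j(s_j+d_j/2)-M_0d_j(s_j+d_j),$$

$$u_jd_{j+1}=M_0d_jd_{j+1}+Md_j(s_j+d_j/2)+\kappa_j\sigma_j.$$

The first identity gives $a_0\sigma_0=\varphi_0$. For $n=j+1$, use the first identity at $n$ and the second at $j$, together with $u_n\le u_j$, $s_n\le s_j$ and $M_0\le M$. This yields

$$a_n\sigma_n\le\kappa_j\sigma_j+M\Big(\frac{s_j^2}2+d_jd_n+d_js_j+\frac{d_j^2}2+d_ns_j+\frac{d_n^2}2\Big)=\varphi_n.\qquad\square$$

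**LEMMA 2.3.** *Let $M_0=M>0$, $K>0$ and $h<1/2$. Put*

$$e_n=Md_n+2\kappa_n,\qquad m_n=\log_2\frac{u_n^2}{1-2h}.$$

(a) *The constants are admissible if and only if the recursion reaches an index $n$ with*

$$e_n\big(\tfrac32+m_n\big)\le u_n. \tag{10}$$

*In that case $\{e_j\}_{j\ge n}$ is nonincreasing.*

(b) *The constants are admissible if $1-2h\ge2^8\omega(\varepsilon)$.*

*Proof.* By scaling, let $M=1$. Put $\rho=\sqrt{1-2h}$. By (7), $u_n^2-2f_n=\rho^2$ for all $n$. Hence $u_{n+1}=(u_n^2+\rho^2)/(2u_n)$, and $u_n$ decreases to $\rho$. With $q_n=s_n/u_{n+1}$, it follows that

$$q_n=\frac{u_n^2-\rho^2}{u_n^2+\rho^2}\in(0,1),\quad \frac{u_n}{u_{n+1}}=1+q_n,\quad s_{n+1}=\frac{q_ns_n}2,\quad 2^{-n}\le u_n\le\rho+2^{-n}. \tag{11}$$

In particular, $m_n>0$ and $m_n-m_{n+1}=2\log_2(1+q_n)>2q_n$.

Put $V_n=u_n/e_n$ and suppose $V_n>1$. Then $a_n>0$, and Lemma 2.2 gives

$$2a_n\kappa_{n+1}=Ka_n\sigma_n(2\kappa_n+\sigma_n)\le\kappa_n(2\kappa_n+\sigma_n).$$

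Adding $a_nd_{n+1}$ and using (8), we get $a_ne_{n+1}\le e_ns_n+e_n^2/2+\kappa_nd_{n+1}$. Since $d_{n+1}\le e_{n+1}$ and $a_n-\kappa_n=u_n-e_n$, we conclude that

$$\frac{e_{n+1}}{e_n}\le\frac{s_n+e_n/2}{u_n-e_n},\qquad\text{that is,}\qquad V_{n+1}\ge\frac{2V_n(V_n-1)}{2q_nV_n+1+q_n}. \tag{12}$$

(a) Condition (10) says that $V_n\ge\frac32+m_n$, so it implies $V_n\ge\frac32+2q_n$. By (12) and the identity

$$2V(V-1)-(V-2q)(2qV+1+q)=(1-q)V(2V-3-4q)+2q(1+q),$$

we get $V_{n+1}\ge V_n-2q_n$. Hence $V_{n+1}-m_{n+1}>V_n-m_n$. By induction, the recursion never stops, (10) holds at every $j\ge n$, and there is $c>0$ with $V_j\ge\frac32+c$ for all $j>n$.

As $V_j\ge\frac32(1+q_j)$, (12) gives $e_{j+1}\le e_j$. As $s_j/u_j\to0$, it also gives $\limsup e_{j+1}/e_j\le1/(1+2c)$. Thus $e_j\to0$ and $\sigma_j\to0$.

Conversely, admissibility implies $e_n\to0$, while $u_n\to\rho>0$ and $m_n\to0$. So (10) holds for large $n$.

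(b) Let $\Phi(V)=V+\ln(1+V)$ and $T(V)=V(V-1)/(V+1)$. For $V>1$ and $y=2/(V+1)$,

$$\Phi(T(V))-\Phi(V)+2=y+\ln(1-y+y^2/2)\ge0.$$

If $V_n>1$, then $V_{n+1}\ge T(V_n)$ by (12), and so $\Phi(V_{n+1})\ge\Phi(V_n)-2$.

Since $V_0=1/(2\varepsilon)$, the hypothesis reads $V_0+\ln V_0\ge m_0+8$. Let $N=\lceil m_0/2\rceil$ and note that $\Phi(7/2)<6$. Induction gives $\Phi(V_n)\ge m_0+8-2n>6$ and $V_n>7/2$ for $n\le N$. By (11), $u_N\le2\rho$, so $m_N\le2$. Hence (10) holds at $N$. $\square$

We now state the semilocal convergence theorem. The closed ball with center $x_0$ and radius $r$ is denoted by $\overline U(x_0,r)$.

**THEOREM 2.4.** *Assume* (H). *Suppose that $(\eta,M_0,M,\alpha M_1)$ is admissible and that*

$$\overline U(x_0,r)\subseteq\mathcal D,\qquad r=\sup_{n\ge0}\,(t_n+d_n+\alpha\varphi_n). \tag{13}$$

*Then* (SM) *is well defined, the points $x_n$ and $g(x_n)$ lie in $\overline U(x_0,r)$, and $\{x_n\}$ converges to a solution $x^\star\in\overline U(x_0,t^\star)$ of* (1). *For all $n\ge0$,*

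$$\|x_n-x^\star\|\le t^\star-t_n+d_n,\qquad \|x_{n+1}-x_n\|\le\sigma_n,\qquad \|\Gamma F(x_n)\|\le\varphi_n. \tag{14}$$

*No other solution $y^\star\in\mathcal D$ satisfies $M_0(t^\star+\|y^\star-x_0\|)<2$. If $M_0t^\star<1$, the convergence is Q-quadratic.*

*Proof.* Put $G=\Gamma F$. By (H2),

$$\|G(y)-G(x)-G'(x)(y-x)\|\le\frac M2\|y-x\|^2\qquad(x,y\in\mathcal D). \tag{15}$$

By the Banach lemma, an operator within distance $b<1$ of $G'(x_0)$ has an inverse of norm at most $1/(1-b)$.

Let $\{y_n\}$ be the sequence of (NM) with $y_0=x_0$. We prove by induction that $x_n$ and $y_n$ are defined and that

$$\|y_n-x_0\|\le t_n,\quad \|G(y_n)\|\le f_n,\quad \|x_n-y_n\|\le d_n,\quad \|G(x_n)\|\le\varphi_n. \tag{16}$$

For $n=0$ this is (H1). Assume (16) for some $n$. By (H5) and (13), the points $y_n$, $x_n$ and $g(x_n)$ lie in $\overline U(x_0,r)$.

By (H3), $\|G'(y_n)^{-1}\|\le1/u_n$. So $v_n=y_{n+1}-y_n$ is defined and $\|v_n\|\le s_n$. Together with (15), this gives the first two inequalities of (16) for $n+1$.

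Put $E_n=\Gamma A_n-G'(x_n)$. By (H4) and (H5), $\|E_n\|\le K\|G(x_n)\|\le\kappa_n$. Therefore

$$\|\Gamma A_n-G'(x_0)\|\le\kappa_n+M_0(t_n+d_n)=1-a_n.$$

Thus $\|(\Gamma A_n)^{-1}\|\le1/a_n$, and $x_{n+1}$ is defined.

Write $w_n=x_n-y_n$. We have $\Gamma A_nw_{n+1}=\Gamma A_n(w_n-v_n)-G(x_n)$. Adding $G(y_n)+G'(y_n)v_n=0$, we obtain

$$\Gamma A_nw_{n+1}=\big[G(y_n)-G(x_n)+G'(x_n)w_n\big]-\big[G'(x_n)-G'(y_n)\big]v_n+E_n(w_n-v_n). \tag{17}$$

The three terms have norms at most $Md_n^2/2$, $Md_ns_n$ and $\kappa_n(d_n+s_n)$. Hence $\|w_{n+1}\|\le d_{n+1}$ by (8). In particular $x_{n+1}\in\overline U(x_0,r)$, and

$$\|x_{n+1}-x_n\|=\|v_n+w_{n+1}-w_n\|\le\sigma_n.$$

Finally, $G(x_n)+G'(x_n)(x_{n+1}-x_n)=-E_n(x_{n+1}-x_n)$. So (15) gives $\|G(x_{n+1})\|\le\varphi_{n+1}$, and the induction is complete.

Since $\sum s_n=t^\star$, the sequence $\{y_n\}$ has a limit $x^\star$, and $\|y_n-x^\star\|\le t^\star-t_n$. Since $d_n\to0$ and $\varphi_n\to0$, we get $x_n\to x^\star$, $F(x^\star)=0$ and (14).

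Let $y^\star\in\mathcal D$ be a solution with $M_0(t^\star+\|y^\star-x_0\|)<2$. By (H3), the operator $\int_0^1G'(x^\star+t(y^\star-x^\star))\,dt$ is at distance less than $1$ from $G'(x_0)$, so it is invertible. It annihilates $y^\star-x^\star$, whence $y^\star=x^\star$.

For the last assertion, write

$$\Gamma A_n(x_{n+1}-x^\star)=E_n(x_n-x^\star)+\big[G(x^\star)-G(x_n)-G'(x_n)(x^\star-x_n)\big].$$

On the segment from $x_n$ to $x^\star$ we have $\|G'\|\le c:=1+\|G'(x_0)\|$. Therefore $\|E_n\|\le Kc\|x_n-x^\star\|$, and

$$\|x_{n+1}-x^\star\|\le\frac{Kc+M/2}{a_n}\|x_n-x^\star\|^2.$$

It remains to note that $a_n\to1-M_0t^\star$. $\square$

**COROLLARY 2.5.** *Assume* (H) *with $M,K>0$, and assume* (4). *Suppose that $\mathcal D$ contains the closed ball about $x_0$ of radius*

$$\frac{1-\sqrt{1-2h}}M+\alpha\eta\max\Big\{1,\frac{2M_1}M\Big\}.$$

*Then the conclusions of Theorem 2.4 hold, and the convergence is Q-quadratic.*

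*Proof.* By monotonicity, it suffices to verify admissibility, (13) and $Mt^\star<1$ for $M_0=M$. Condition (4) is (10) with $n=0$. So the constants are admissible and $e_n\le2K\eta$. Moreover $Mt^\star=1-\sqrt{1-2h}$, and $d_n+\alpha\varphi_n\le\max\{1/M,1/(2M_1)\}\,e_n$. $\square$

We next compare Theorem 2.4 with [4, Theorem 2.3]. Two adjustments to that theorem are needed. Its proof uses $\|x_1-x_0\|\le\eta$, whereas (H) only gives $\|x_1-x_0\|\le\eta/(1-K\eta)$. Also, its constant $\gamma$ lacks a factor $M_1$ that is used in [4, (45)]. With these adjustments, the majorizing sequence of [4] is

$$\hat t_0=0,\qquad \hat t_1=\hat\eta,\qquad \hat t_{n+1}=\hat t_n+\frac{L(\hat t_n-\hat t_{n-1})^2}{2(1-L_0\hat t_n)},$$

where

$$\hat\eta=\frac{\eta}{1-K\eta},\qquad L=M+2K,\qquad L_0=M_0+\frac{KL\hat\eta}2.$$

The criterion of [4] serves, through [4, Lemma 2.2], to secure the hypotheses of the following proposition.

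**PROPOSITION 2.6.** *Let $M>0$ and $K\eta<1$. Suppose that $L_0\hat t_n<1$ for all $n$, that $\hat s_n=\hat t_{n+1}-\hat t_n$ is nonincreasing, and that $\hat t_n\to\hat t^\star<\infty$. Then $(\eta,M_0,M,K)$ is admissible, and*

$$t^\star-t_n+d_n\le\hat t^\star-\hat t_n,\qquad r\le\hat t^\star+\alpha\hat\eta.$$

*Proof.* We show by induction that $a_n>0$, $t_n+d_n\le\hat t_n$ and $\max\{\varphi_n,\sigma_n\}\le\hat s_n$. This holds for $n=0$, where $\sigma_0=\hat\eta$. If it holds for $n$, then $t_{n+1}+d_{n+1}\le t_n+\sigma_n\le\hat t_{n+1}$, and

$$\varphi_{n+1}\le\frac L2\hat s_n^2=(1-L_0\hat t_{n+1})\hat s_{n+1}.$$

As $\hat s_n^2\le\hat\eta\,\hat t_{n+1}$, we get $a_{n+1}\ge1-L_0\hat t_{n+1}>0$. Also $s_{n+1}/s_n=Ms_n/(2u_{n+1})\le\hat s_{n+1}/\hat s_n\le1$. Lemma 2.2 now gives $\sigma_{n+1}\le\varphi_{n+1}/a_{n+1}\le\hat s_{n+1}$.

The assertions follow, since $\hat s_n\to0$ and $t^\star-t_n+d_n\le\sum_{j\ge n}\sigma_j$. $\square$

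**REMARK 2.7.** (a) For $M_0=M$ and $\alpha>0$, the conditions $\eta\le\eta_0$ and $\eta\le\eta_2$ of [4], as printed, imply $h\le1$ and $h+2\varepsilon\le2(1-h)^2$. Hence $\varepsilon\le1-2h$. In (4), this linear restriction is replaced by a logarithmic one.

(b) Theorem 2.4 needs neither the continuity of $g$ nor the condition [4, (30)] with its constant $M_2$. When that condition holds, we may take $M_0\le2M_2$. The radius of uniqueness in Theorem 2.4 is then at least $1/M_2-t^\star$.

## 3. SHARPNESS OF THE ANALYSIS

**THEOREM 3.1.** *Let $\eta,M,M_1,\alpha>0$, $M_0=M$ and $K=\alpha M_1$. On $\mathcal X=\mathcal D=\ell^1$ there are a quadratic operator $F$, a divided difference and a continuous map $g$ that satisfy* (H) *with $x_0=0$ and $\Gamma=F'(0)^{-1}$, and have the following properties.*

(a) *If the recursion stops at $n$, then $x_n$ is defined and $A_n$ is not invertible.*

(b) *If the recursion never stops, then* (SM) *is well defined, and for all $n$,*

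$$\|x_{n+1}-x_n\|=\sigma_n,\qquad \|\Gamma F(x_n)\|=\varphi_n,\qquad \|g(x_n)-x_0\|=t_n+d_n+\alpha\varphi_n.$$

*If also $\sigma_n\to0$, then $\|x_n-x^\star\|=t^\star-t_n+d_n$.*

*Thus* (SM) *converges for this problem if and only if the constants are admissible.*

*If $M_1=M/2$, the divided difference is the integral one. In that case the same $F$ with $g(x)=x+F(x)$ also satisfies* (H), *and* (a) *and* (b) *hold for it with the reduced recursion.*

It suffices to treat $M=1$. Indeed, an example $F,g$ for the values $M\eta,\,1,\,M_1/M,\,\alpha$ yields the example $F(Mx)/M$, $g(Mx)/M$ for $\eta,M,M_1,\alpha$, with divided difference $[Mx,My;F]$. So let $M_0=M=1$. We construct a space in which the terms of (17) cannot cancel.

A *tree* is a finite formal expression built from a symbol $o$ by two kinds of operation: forming an ordered pair $(\tau,\tau')$, and forming $R_j\tau$ for some $j\ge0$. We call $\tau$ and $\tau'$ the *children* of $(\tau,\tau')$, and $\tau$ the child of $R_j\tau$. The set $\mathcal T$ of all trees is countable.

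Let $Z=\ell^1(\mathcal T)$, and identify each tree with its unit vector. Pairing extends to a bilinear product with $\|z\cdot z'\|=\|z\|\|z'\|$. Each $R_j$ extends to a linear isometry of $Z$ into itself. Put

$$B(z,z')=\tfrac12(z\cdot z'+z'\cdot z),\qquad P(z)=z-\eta\,o-\tfrac12\,z\cdot z,$$

so that $P'(z)=I-B(z,\cdot)$.

We define classes of trees $S_n$ and $W_n$ by induction on the length of the expression. We put $o\in S_0$ and $W_0=\emptyset$, and apply the rules below, in which the order of the two children is irrelevant.

| Tree | Classes of its children | Class of the tree |
|---|---|---|
| pair | $S_n,S_n$ | $S_{n+1}$ |
| pair | $S_n,S_j$ with $j<n$ | $S_n$ |
| pair | $W_n,S_n$, or $W_n,W_n$ | $W_{n+1}$ |
| pair | $W_{n+1},W_n$, or $W_{n+1},S_j$ with $j<n$ | $W_{n+1}$ |
| $R_n\tau$ | $S_n$, $W_n$ or $W_{n+1}$ | $W_{n+1}$ |

All other trees belong to no class. No two rules apply to the same combination, so the classes are pairwise disjoint. The $S_n$ are the usual Strahler classes of binary trees.

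**LEMMA 3.2.** *Consider the full or the reduced recursion with $M_0=M=1$, and the iteration*

$$z_0=0,\qquad z_{n+1}=z_n-(P'(z_n)-\kappa_nR_n)^{-1}P(z_n).$$

*For every index $n$ reached by the recursion, $z_n$ is defined and the following hold.*

(i) *$z_n=y_n+w_n$ with $y_n=v_0+\dots+v_{n-1}$. Here $v_j\ge0$ is supported in $S_j$ and has norm $s_j$, while $w_n$ is supported in $W_n$ and has norm $d_n$.*

(ii) *The vector $c_n=-P(y_n)$ is nonnegative, is supported in $S_n$, and has norm $f_n>0$. Moreover $\|P(z_n)\|=\varphi_n$.*

(iii) *$P'(z_n)-\kappa_nR_n$ is invertible if and only if $a_n>0$, and then $\|z_{n+1}-z_n\|=\sigma_n$.*

*Proof.* Statements (i) and (ii) are clear for $n=0$. Assume them for $n$. We prove (iii) for $n$ and, if $a_n>0$, (i) and (ii) for $n+1$.

Write $P'(z_n)-\kappa_nR_n=I-\Lambda$, where $\Lambda=B(z_n,\cdot)+\kappa_nR_n$. By (i), $\|z_n\|=t_n+d_n$, so $\|\Lambda\|\le1-a_n$.

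Let $b\in Z$ be supported on trees of $W_{n+1}$ that have no child in $W_{n+1}$. We claim that for $w\in Z$,

$$w=\Lambda w+b\quad\Longrightarrow\quad \operatorname{supp}w\subseteq W_{n+1}\ \text{ and }\ a_n\|w\|=\|b\|. \tag{18}$$

Suppose that $\tau$ is a shortest tree in $\operatorname{supp}w\setminus W_{n+1}$. Then $\tau\in\operatorname{supp}\Lambda w$. So $\tau$ is $(\xi,\tau')$, $(\tau',\xi)$ or $R_n\tau'$, where $\xi\in\operatorname{supp}z_n$ and $\tau'\in\operatorname{supp}w$. By minimality, $\tau'\in W_{n+1}$. The last two rules then give $\tau\in W_{n+1}$, a contradiction. Thus $\operatorname{supp}w\subseteq W_{n+1}$.

In particular, $z_n$ and $w$ have disjoint supports. Hence $z_n\cdot w$, $w\cdot z_n$, $R_nw$ and $b$ have pairwise disjoint supports. It follows that $\|w\|=(t_n+d_n+\kappa_n)\|w\|+\|b\|$, which proves (18).

If $a_n\le0$, then (18) shows that the nonzero vector $b=R_nc_n$ is not in the range of $I-\Lambda$.

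Now let $a_n>0$. Then $I-\Lambda$ is invertible and $t_n<1$. The Newton step

$$v_n=P'(y_n)^{-1}c_n=\sum_{i\ge0}B(y_n,\cdot)^ic_n$$

is nonnegative, and it is supported in $S_n$ by the second rule. The norm is additive on nonnegative vectors, so $\|v_n\|=f_n/(1-t_n)=s_n$. Also $c_{n+1}=\frac12v_n\cdot v_n$, which is supported in $S_{n+1}$ and has norm $f_{n+1}$.

For $w_{n+1}=z_{n+1}-y_{n+1}$, the identity (17) becomes

$$(I-\Lambda)w_{n+1}=-\tfrac12w_n\cdot w_n+B(w_n,v_n)+\kappa_nR_n(v_n-w_n).$$

By the third and fifth rules, the right side is a vector $b$ of the kind allowed in (18). Since $v_n$ and $w_n$ have disjoint supports, its norm is $d_n^2/2+d_ns_n+\kappa_n(s_n+d_n)$. So $w_{n+1}$ is supported in $W_{n+1}$ and has norm $d_{n+1}$.

The step $\Delta=z_{n+1}-z_n=v_n+w_{n+1}-w_n$ is a sum of three disjointly supported vectors, so $\|\Delta\|=\sigma_n$. Finally,

$$P(z_{n+1})=\kappa_nR_n\Delta-\tfrac12\Delta\cdot\Delta.$$

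These two terms have disjoint supports, so $\|P(z_{n+1})\|=\varphi_{n+1}$. $\square$

It remains to produce the perturbations $\kappa_nR_n$ from a divided difference.

*Proof of Theorem 3.1.* Let $\Pi$ be the coordinate projection of $Z$ onto the trees in $\bigcup_jS_j$. A pair lies in this union exactly when both of its children do, so $\Pi P(z)=P(\Pi z)$. Define a bilinear map by

$$C(p,z)=-\sum_{j\ge0}\Big(\sum_{\tau\in S_j}p(\tau)\Big)R_jz.$$

Then $\|C(p,z)\|\le\|p\|\|z\|$. By Lemma 3.2, for either recursion,

$$\Pi P(z_n)=-c_n,\qquad C(P(z_n),\cdot)=C(-c_n,\cdot)=f_nR_n. \tag{19}$$

*The operator.* Let $\mathcal X=Z\times Z$ with the sum norm; this space is isometric to $\ell^1$. For $x=(z,p)$ put

$$G(x)=(P(z)-C(p,z),\ p),\qquad J(z,p)=(p,z),\qquad F=\alpha JG.$$

Then

$$G'(x)(\zeta,\pi)=(\zeta-B(z,\zeta)-C(p,\zeta)-C(\pi,z),\ \pi).$$

Thus $F'(0)=\alpha J$, $\Gamma F=G$ and $\|G(0)\|=\eta$. For $x'=(z',p')$,

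$$\|(G'(x')-G'(x))(\zeta,\pi)\|\le\|x'-x\|\|\zeta\|+\|z'-z\|\|\pi\|.$$

So (H1)–(H3) hold with $M_0=M=1$.

*The divided difference.* Put $[x,x';F]=\alpha J[x,x';G]$, where

$$[x,x';G](\zeta,\pi)=G'(x)(\zeta,\pi)-\big(\tfrac12B(z'-z,\zeta)+M_1C(p'-p,\zeta)+(1-M_1)C(\pi,z'-z),\ 0\big). \tag{20}$$

For $(\zeta,\pi)=x'-x$, the right side is the exact Taylor expansion of $G(x')-G(x)$. So (3) holds. If $M_1=1/2$, then $[x,x';G]=G'((x+x')/2)$, which is the integral divided difference.

*The map $g$.* Take the $z_n$ of the full recursion, and let $\mathcal E$ be the set of the points $(z_n,0)$. For $x=(z,p)$ put $\theta(x)=\|\Pi P(z)\|+\operatorname{dist}(x,\mathcal E)$, and define

$$g(x)=x+\frac{\alpha\|G(x)\|}{\theta(x)}\,(0,\Pi P(z))\quad\text{if }\theta(x)>0,\qquad g(x)=x\quad\text{if }\theta(x)=0.$$

Then (H5) is clear. Since $g$ does not change the first component, (20) gives (H4).

Continuity needs checking only where $\theta(x)=0$. Such a point is not in $\mathcal E$, by (19), so it is a limit of points $(z_n,0)$ along a subsequence with $n\to\infty$. Because the $W_n$ are disjoint, this forces $z=\Pi z$ and $p=0$. Hence $G(x)=(\Pi P(z),0)=0$, and (H5) gives continuity at $x$.

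*The iterates.* Suppose $x_n=(z_n,0)$, as is the case for $n=0$. Then $G(x_n)=(P(z_n),0)$, and $g(x_n)=(z_n,p_n)$ with $p_n=-\alpha\varphi_nc_n/f_n$. By (19),

$$\|p_n\|=\alpha\varphi_n,\qquad M_1C(p_n,\cdot)=\kappa_nR_n. \tag{21}$$

Therefore

$$\Gamma A_n(\zeta,\pi)=\big((P'(z_n)-\kappa_nR_n)\zeta-C(\pi,z_n),\ \pi\big).$$

This operator is invertible exactly when $P'(z_n)-\kappa_nR_n$ is, and then $x_{n+1}=(z_{n+1},0)$. Lemma 3.2 now gives (a) and the three equalities in (b). If $\sigma_n\to0$, then $x_n\to x^\star=(\sum_jv_j,0)$, and

$$\|x_n-x^\star\|=\Big\|w_n-\sum_{j\ge n}v_j\Big\|=d_n+t^\star-t_n.$$

*The classical method.* Let $M_1=1/2$ and $g(x)=x+F(x)$. Then (H5) holds with equality, and (H4) follows from (H2). Take the $z_n$ of the reduced recursion. At $x_n=(z_n,0)$ we have $g(x_n)=(z_n,p_n)$ with $p_n=\alpha P(z_n)$. By (19), the relations (21) hold with $\kappa_n=Kf_n$. The preceding paragraph then applies without change. $\square$

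We can now locate the boundary of the convergence region near $h=1/2$. Recall that $\omega$ is given by (5).

**THEOREM 3.3.** *Let $\eta,M,M_1,\alpha>0$ and $M_0=M$.*

(a) *If $1-2h\ge2^8\omega(\varepsilon)$, then* (SM) *converges for every problem satisfying* (H) *and* (13).

(b) *If $1-2h\le2^{-9}\omega(\varepsilon)$, then there is a quadratic problem on $\mathcal D=\ell^1$ satisfying* (H) *for which some $A_n$ is not invertible. When $M_1=M/2$, this occurs for the classical method.*

*Proof.* Part (a) follows from Lemma 2.3(b) and Theorem 2.4.

For (b), by monotonicity and Theorem 3.1, it suffices to show that the reduced recursion stops. If $h\ge1/2$, we decrease $M_0=M$, keeping $\eta$ and $K$ fixed, until $h$ is slightly below $1/2$. The hypothesis still holds, and by monotonicity it is enough to treat the new constants. By scaling, let $M=1$.

Suppose that the reduced recursion never stops. Define $\rho,q_n,m_n,e_n,V_n$ from it as in Lemma 2.3; the relations (11) remain valid. Since $a_n>0$, we have $V_n>1/2$. Put $\Psi(V)=V+\ln V$. The hypothesis reads

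$$\Psi(V_0)\le m_0-9. \tag{22}$$

In the reduced recursion, $2\kappa_{n+1}=\kappa_ns_n/u_n$. Using (8) and $2s_n\le u_n$, we get

$$\begin{aligned}a_ne_{n+1}&=e_ns_n+\frac{d_n^2}2+\kappa_nd_n-\frac{s_n}{u_n}\kappa_n(d_n+\kappa_n)\\&\ge\frac{s_n}{u_n}\big(e_nu_n+d_n^2+\kappa_nd_n-\kappa_n^2\big)\ \ge\ \frac{s_ne_n}{u_n}(u_n+d_n-\kappa_n).\end{aligned} \tag{23}$$

In particular $e_{n+1}\ge s_ne_n/u_n$, so $\kappa_{n+1}/e_{n+1}\le\kappa_n/(2e_n)$. Hence $2\kappa_n\le2^{-n}e_n$, that is, $d_n\ge(1-2^{-n})e_n$. Using (23) again,

$$q_nV_{n+1}=\frac{s_n}{e_{n+1}}\le V_n\Big(1-\frac{2d_n}{u_n+d_n-\kappa_n}\Big)\le V_n\Big(1-\frac{2(1-2^{-n})}{V_n+1}\Big).$$

Put $Q_0=1$, $Q_n=q_0\cdots q_{n-1}$ and $Y_n=Q_nV_n$. The last inequality and the concavity of $\Psi$ give

$$\begin{aligned}\Psi(Y_{n+1})-\Psi(Y_n)&\le\frac{Y_n+1}{Y_n}(Y_{n+1}-Y_n)\le-2(1-2^{-n})\frac{Y_n+1}{V_n+1}\\&\le-2(1-2^{-n})Q_n\le-2+2^{1-n}+2(1-Q_n).\end{aligned} \tag{24}$$

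By (11), $1-q_j\le2\cdot4^j\rho^2$, so $1-Q_n\le\frac23\,4^n\rho^2$. Let $N=\lfloor m_0/2\rfloor$, so that $4^N\rho^2\le1$. Then $Q_N\ge1/3$, $Y_N>1/6$ and $\sum_{n<N}2(1-Q_n)\le4/9$. Summing (24) over $n<N$, we obtain

$$\Psi(V_0)\ge\Psi(1/6)+2N-4-\tfrac49>m_0-9,$$

because $\Psi(1/6)>-2$ and $2N>m_0-2$. This contradicts (22). $\square$

**REMARK 3.4.** (a) By Theorem 3.3(b), the condition $h\le1/2$ does not guarantee convergence of the classical method, however small $\alpha>0$ is. This is consistent with [5], which concerns a specially rescaled method.

(b) In Theorem 3.1, $F'(0)$ is $\alpha$ times a surjective isometry. So (H) also holds, with the same constants, for $\Gamma=\|F'(0)^{-1}\|I$. Both the sufficiency and the sharpness therefore apply to hypotheses stated with separate bounds on $\|F'(x_0)^{-1}\|$, on $\|F(x_0)\|$ and on the Lipschitz constant of $F'$.

(c) Admissibility requires $K\eta<1/2$. Indeed, for $M_0=M=0$ and $K\eta=1/2$, the recursion gives $\varphi_n=\eta$ and $\sigma_n=2\eta$ for all $n$, and monotonicity does the rest.

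Now take $M_0=M=2$, $M_1=1$, $\alpha=100$ and $\eta=1/200$. In the notation of [4, Definition 2.1], $L=202$, $\gamma=10100$, and $\eta_0,\eta_1,\eta_3>0.008$. On $[0,\eta]$,

$$h_1(t)=2(1-2t-\gamma t^2)^2-Lt\ge2(0.7375)^2-1.01>0,$$

so $\eta<\eta_2$ as well. The problem of Theorem 3.1 thus satisfies all the hypotheses of [4, Theorem 2.3], with $M_2=1$. But $K\eta=1/2$, so (SM) does not converge. Hence that theorem does not hold as printed, which is why Proposition 2.6 refers to its corrected form.

## 4. EXAMPLE

**EXAMPLE 4.1.** For $\psi\in C[0,1]$, consider the boundary value problem

$$-x''=8(x^2+\psi),\qquad x(0)=x(1)=0.$$

Let $k(s,t)=\min\{s,t\}(1-\max\{s,t\})$. On $\mathcal X=\mathcal D=C[0,1]$, the problem takes the form (1) with

$$F(x)(s)=x(s)-8\int_0^1k(s,t)\big(x(t)^2+\psi(t)\big)\,dt.$$

We use $x_0=0$, $g(x)=x+\lambda F(x)$ and the integral divided difference. Since $\max_s\int_0^1k(s,t)\,dt=1/8$, (H) holds with $\Gamma=I$, $M_0=M=2$, $M_1=1$, $\alpha=|\lambda|$ and any positive $\eta\ge\|\psi\|$.

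First let $\lambda=1$, which is the classical method. The criterion of [4], even as printed, requires $\eta<0.175$. For $\eta=0.21$, our recursion gives the following values, rounded to three decimals.

| $n$ | $Md_n$ | $\kappa_n$ | $e_n(\frac32+m_n)$ | $u_n$ |
|---|---|---|---|---|
| 0 | 0.000 | 0.210 | 1.740 | 1.000 |
| 1 | 0.112 | 0.126 | 0.938 | 0.580 |
| 2 | 0.165 | 0.073 | 0.528 | 0.428 |
| 3 | 0.170 | 0.046 | 0.396 | 0.401 |

The closed condition (4) fails here, but (10) holds at $n=3$. So (SM) converges quadratically whenever $\|\psi\|\le0.21$.

For $\eta=0.215$, the values of $a_0,\dots,a_3$ are approximately $0.785$, $0.318$, $0.119$ and $-0.148$. By Theorem 3.1, no theorem based only on (H) with these constants can reach $\eta=0.215$.

Next let $\eta=0.2499$, so that $1-2h=0.0004$. By Remark 2.7(a), the criterion of [4] requires $|\lambda|<0.002$. Condition (4) holds for all $|\lambda|\le0.15$.

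## CONCLUSION

Comparing (SM) with (NM) step by step gives a semilocal convergence theorem under (H) that contains the corrected theorem of [4]. For $M_0=M$ and positive constants, its criterion and its error bounds are best possible over all Banach spaces. The margin required below Kantorovich's constant is then of order $\omega(\varepsilon)$, also for the classical method. We have not determined the exact criterion for $M_0<M$, nor the exact boundary for the classical method alone.
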